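# Second-Order State-Dependent Sweeping Processes with Noncompact Convex Moving Sets in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove existence of solutions for perturbed second-order state-dependent sweeping processes in Hilbert spaces, with the usual compactness of the moving set replaced by a geometric condition on each of its values. The values are closed, convex and *asymptotically affine*. This class contains the ball-compact convex sets, all closed affine subspaces, all polyhedra and the obstacle sets of $H^1(0,1)$. The moving set is Lipschitz on a fixed ball, and it may depend on the velocity with a constant less than one. The perturbation has convex values, a closed graph and a selection of linear growth. This selection satisfies a noncompactness estimate that is automatic for ball-compact sets. Among classes of closed convex sets stable under three elementary operations, ours is the largest for which the theorem holds. We also show that convexity cannot be weakened to uniform prox-regularity.

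**Keywords** Sweeping process · Differential inclusion · Compensated compactness · Measure of noncompactness

**Mathematics Subject Classification** 34A60 · 34G25 · 49J53

## 1 Introduction

Moreau's sweeping process [1] describes a point kept inside a moving convex set by normal reactions. In its second-order version, which goes back to Castaing [2], the constraint acts on the velocity and depends on the position:
$$\ddot u(t)\in -N_{C(t,u(t))}(\dot u(t))-F(t,u(t),\dot u(t)).$$
Adly and Le [3, Theorem 3.1] proved existence for unbounded convex sets with a Lipschitz variation on a fixed ball, provided that a truncation of $C(t,A)$ is relatively compact for a fixed ball $A$. Other results treat prox-regular sets [4], sets of bounded variation in time [5], subsmooth sets [6], and nonregular sets that also depend on the velocity [7]. All of them keep a compactness hypothesis on the moving set, as does the first-order state-dependent theory from [8] to the recent work [9]. For sets independent of the state, it can be dropped when the perturbation is Lipschitz [10] or controlled by a measure of noncompactness [11]. For state-dependent sets, [3, Theorem 3.2] replaces it by anti-monotonicity, but this forces the relevant values to be singletons (Remark 2 below).

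Compactness is a severe restriction. In infinite dimension it excludes every half-space and every hyperplane, and in particular the rotating hyperplane that motivates the Lipschitz condition of [3].

In this paper we only ask each value of $C$ to be *asymptotically affine* (Definition 2.1). No uniformity in time or state is required, and polyhedral values need neither a constraint qualification nor a bound on the number of faces. We obtain three results.

- Theorem 3.1 gives existence for such convex sets under a Lipschitz condition on a fixed ball. The perturbation is as in [3], with one more estimate, which is automatic in the ball-compact case. The theorem contains the existence theorems of [3], once a constant there is corrected.
- Theorem 3.2 is a converse. Every closed convex cone that is not asymptotically affine leads to a problem without solutions, after free variables and at most four moving linear constraints are added.
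- Theorem 3.3 shows that Theorem 3.1 fails for uniformly prox-regular sets.

To our knowledge, Theorem 3.1 is new already for general Lipschitz families of polyhedra. It does not contain the nonconvex or discontinuous results of [4–7], and Theorem 3.3 explains the restriction to convex sets.

The discretization is Moreau's catching-up algorithm, in the semi-implicit form used in [12]. Applying Gronwall's lemma to a measure of noncompactness is also classical [13]. The new step is a splitting of the defect of compactness of the velocities. Its part transverse to the moving set is controlled by the constraint. Its tangential part is controlled by the equation, because the normal reactions are almost orthogonal to it. This is in the spirit of compensated compactness [14]. The counterexamples draw on the failure of Peano's theorem in infinite dimension [15] and on Klee's use of a closed ray in a bounded set [16].

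Section 2 introduces asymptotically affine sets and proves the geometric lemmas. Section 3 contains the three theorems, and Section 4 concludes.

## 2 Notation and Preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $\rightharpoonup$ denotes weak convergence. For a nonempty closed convex set $S$, we write $P_S$ for the projection, $d(\cdot,S)$ for the distance and $N_S(y)$ for the normal cone, which is empty if $y\notin S$. The set $S$ is *ball-compact* if its intersections with closed balls are compact. The excess is $\operatorname{exc}(A,S):=\sup_{x\in A}d(x,S)$, with $\operatorname{exc}(\emptyset,S):=0$. The Kuratowski measure of noncompactness is denoted by $\gamma$; see [13] for its elementary properties.

For a bounded sequence we put $[z_n]:=\limsup_n\|z_n\|$. Expanding the square shows that
$$z_n\rightharpoonup z\quad\Longrightarrow\quad [z_n-z]\le[z_n].\tag{1}$$

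**Definition 2.1** Let $S\subset H$ be nonempty, closed and convex. Denote by $\mathcal A(S)$ the set of sequences $e_n\rightharpoonup0$ such that
$$d(y+\lambda e_n,S)\to0\qquad\text{for all }y\in S,\ \lambda\in\mathbb R.$$
We call $S$ *asymptotically affine* if $(c_n-c)\in\mathcal A(S)$ whenever $c_n\in S$ and $c_n\rightharpoonup c$.

The set $\mathcal A(S)$ is stable under multiplication by scalars and under addition of norm-null sequences. It suffices to test the definition at one point.

**Lemma 2.1** *Suppose that $d(y_0+\lambda e_n,S)\to0$ for some $y_0\in S$ and all $\lambda\in\mathbb R$. Then $d(y_n+\lambda e_n,S)\to0$ for every bounded sequence $(y_n)$ in $S$ and all $\lambda\in\mathbb R$.*

*Proof* For $0<\varepsilon<1$, convexity gives
$$d(y_n+\lambda e_n,S)\le\varepsilon\|y_n-y_0\|+\varepsilon\, d(y_0+\varepsilon^{-1}\lambda e_n,S).$$
Let $n\to\infty$ and then $\varepsilon\to0$. □

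Let $\widehat S\subset H\times\mathbb R$ be the closed convex cone generated by $S\times\{1\}$.

**Lemma 2.2**

(i) *A ball-compact convex set $S$ is asymptotically affine, and $\mathcal A(S)$ consists of the norm-null sequences. Closed affine subspaces, and products of two asymptotically affine sets, are asymptotically affine.*

(ii) *Let $S$ be asymptotically affine. Let $g:H\to\mathbb R$ be convex and weakly sequentially continuous, with $g(y_0)<0$ for some $y_0\in S$. Then $S\cap\{g\le0\}$ is asymptotically affine.*

(iii) *$S$ is asymptotically affine if and only if $\widehat S$ is.*

*Proof* (i) In a ball-compact set, weakly convergent sequences converge in norm. This gives the first claim. Applied to $P_S(y+e_n)$, it gives the second. The other claims are immediate.

(ii) Let $c_n\in S\cap\{g\le0\}$ with $c_n\rightharpoonup c$. The points $z_n:=P_S(y_0+\lambda(c_n-c))$ equal $y_0+\lambda(c_n-c)+o(1)$. Hence $z_n\rightharpoonup y_0$, and $g(z_n)<0$ for large $n$. Now apply Lemma 2.1.

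(iii) Note that $x/\mu\in S$ if $(x,\mu)\in\widehat S$ and $\mu>0$. Fix $y_0\in S$. Suppose that $S$ is asymptotically affine, and let $(x_n,\mu_n)\rightharpoonup(x,\mu)$ in $\widehat S$. The points $c_n:=(x_n+y_0)/(\mu_n+1)$ belong to $S$ and converge weakly to some $c$. Moreover $x_n-x=(\mu+1)(c_n-c)+o(1)$. Thus the distance from $(y_0,1)+\lambda(x_n-x,\mu_n-\mu)$ to $\widehat S$ tends to zero, and Lemma 2.1 applies.

Conversely, let $\widehat S$ be asymptotically affine and $c_n\rightharpoonup c$ in $S$. Then $(y_0+\lambda(c_n-c),1)=(x_n,\mu_n)+o(1)$ with $(x_n,\mu_n)\in\widehat S$. Hence $\mu_n\to1$, and $x_n/\mu_n\in S$ is at distance $o(1)$ from $y_0+\lambda(c_n-c)$. □

**Example 1** A nonempty intersection of a closed affine subspace with finitely many closed half-spaces is, up to an isometry, the product of a Hilbert space and a finite-dimensional polyhedron. It is therefore asymptotically affine.

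For $\psi\in\mathcal C([0,1])$, the obstacle set $\{v\in H^1(0,1):v\ge\psi\}$ is asymptotically affine. Indeed, part (ii) applies to $g(v)=\max(\psi-v)$, since $H^1(0,1)$ embeds compactly in $\mathcal C([0,1])$.

The unit ball and the positive cone of $\ell^2$ are not asymptotically affine. To see this, take the canonical basis for $(c_n)$, with $y=0$ and $\lambda=-2$.

**Lemma 2.3** *Let $S$ be asymptotically affine, $y_n\rightharpoonup y$ and $\limsup_n d(y_n,S)\le\delta$. Then $e_n:=P_Sy_n-P_Sy$ satisfies*
$$(e_n)\in\mathcal A(S),\qquad [e_n]\le[y_n-y],\qquad [y_n-y-e_n]\le\delta .$$

*Proof* The sequence $c_n:=P_Sy_n$ is bounded. Consider a subsequence with $c_n\rightharpoonup c$. For $z\in S$ there are $z_n\in S$ with $z_n=z+c_n-c+o(1)$. Therefore
$$0\ge\langle y_n-c_n,z_n-c_n\rangle=\langle y_n-c_n,z-c\rangle+o(1)\to\langle y-c,z-c\rangle .$$
So $c=P_Sy$. The whole sequence thus converges weakly to $P_Sy$, and $(e_n)\in\mathcal A(S)$. The first inequality holds because $P_S$ is nonexpansive. The second is (1) applied to $y_n-c_n$. □

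In the next lemma it is essential that both estimates are linear in $\delta$.

**Lemma 2.4** *Let $R\ge1$, let $S$ be nonempty, closed and convex, and let $(e_n)\in\mathcal A(S)$ with $[e_n]\le1$.*

(i) *Suppose that $S$ meets $(R-\frac12)\mathbb B$, that $S'$ is asymptotically affine and that $\operatorname{exc}(S\cap R\mathbb B,S')\le\delta$. Then there is $(e_n')\in\mathcal A(S')$ with $[e'_n]\le1$ and $[e_n-e_n']\le4\delta$.*

(ii) *Let $S_n$ be closed convex sets with*
$$\max\{\operatorname{exc}(S_n\cap R\mathbb B,S),\ \operatorname{exc}(S\cap R\mathbb B,S_n)\}\le\delta_n,\qquad\limsup_n\delta_n\le\delta\le\tfrac12 .$$
*If $y_n\in S_n\cap(R-1)\mathbb B$ and the normals $p_n\in N_{S_n}(y_n)$ are bounded, then*
$$\limsup_n|\langle p_n,e_n\rangle|\le8\delta\,[p_n].$$

*Proof* (i) Take $y\in S\cap(R-\frac12)\mathbb B$ and put $y_n:=y+e_n/4$. For large $n$, the point $y_n$ is within $o(1)$ of $S\cap R\mathbb B$. Hence $\limsup_n d(y_n,S')\le\delta$. Apply Lemma 2.3 to $S'$ and multiply the resulting sequence by $4$.

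(ii) Put $c_n:=P_Sy_n$, so that $\|c_n-y_n\|\le\delta_n$. By Lemma 2.1 there are $c_n^\pm\in S$ with $c_n^\pm=c_n\pm e_n/4+o(1)$. For large $n$ they lie in $R\mathbb B$, so there are $y_n^\pm\in S_n$ with $\|y_n^\pm-c_n^\pm\|\le\delta_n$. Consequently
$$0\ge\langle p_n,y_n^\pm-y_n\rangle\ge\pm\tfrac14\langle p_n,e_n\rangle-\|p_n\|(2\delta_n+o(1)).\qquad\square$$

For a closed convex cone $K$, let $K^*:=\{q:\langle q,v\rangle\ge0\text{ for all }v\in K\}$. Recall that $P_Kx-x$ belongs to $K^*$ and is orthogonal to $P_Kx$.

**Lemma 2.5** *Let $K$ be a closed convex cone that is not asymptotically affine. There are a vector $q$, a sequence $a_n\rightharpoonup0$ and a bounded sequence $(b_n)$ in $K$ such that, for all $n\ge1$,*
$$q+a_n\in K^*,\qquad\langle a_n,b_n\rangle\ge2,\qquad\langle a_{n+1},b_n\rangle\ge2 .$$

*Proof* We pass to subsequences freely. By Lemma 2.1 with $y_0=0$, there are $x_n\rightharpoonup x$ in $K$ and $\lambda\neq0$ such that $e_n:=\lambda(x_n-x)$ stays at a positive distance from $K$. Put $q_n:=P_Ke_n-e_n\in K^*$. Then $\langle q_n,e_n\rangle=-d(e_n,K)^2$. We may assume that $q_n\rightharpoonup q$. With $a_n:=q_n-q$, we may also assume that
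$$\langle a_n,x_n\rangle=\langle q_n,x_n-x\rangle+o(1)\to\beta\ne0 .$$

We can arrange that $\beta>0$. Suppose that $\beta<0$. If $P_Ka_n\not\to0$, replace $x_n$ by $P_Ka_n$, for which $\langle a_n,P_Ka_n\rangle=\|P_Ka_n\|^2$. If $P_Ka_n\to0$, replace $q$ by $0$ and $a_n$ by $P_Ka_n-a_n$. This changes the limit to $-\beta$.

After rescaling $x_n$ and extracting again, we have $x_n\rightharpoonup x$, $\langle a_n,x_n\rangle\ge3$ and $|\langle a_n,x\rangle|<1$ for all $n$. An inductive extraction then gives $|\langle a_{n+1},x_n\rangle|\le1$ and $|\langle a_n,x_{n+1}\rangle|\le1$. Take $b_n:=x_n+x_{n+1}$. □

## 3 Main Results

We study the problem
$$(\mathcal S)\quad\begin{cases}\ddot u(t)\in-N_{C(t,u(t),\dot u(t))}(\dot u(t))-F(t,u(t),\dot u(t))\quad\text{a.e. }t\in[0,T],\\ u(0)=u_0,\quad\dot u(0)=v_0\in C(0,u_0,v_0).\end{cases}$$
A solution is a function $u\in\mathcal C^1([0,T];H)$ with $\dot u$ absolutely continuous that satisfies $(\mathcal S)$. The problem of [3] is the case where $C$ does not depend on its third variable.

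Given $L_C,L_F\ge0$ and $\kappa\in[0,1[$, set
$$L:=\frac{L_C+L_F}{1-\kappa},\qquad m(t):=(\|u_0\|+\|v_0\|+Lt)e^{(1+L)t},\qquad R:=1+m(T),$$
$$Q:=[0,T]\times R\mathbb B\times R\mathbb B,\qquad G:=\{(t,x,y)\in Q:\ y\in C(t,x,y')\text{ for some }y'\in R\mathbb B\}.$$

**Assumption 1** The mapping $C:Q\rightrightarrows H$ has nonempty closed convex values, and:

(i) for all $(t,x,y),(t',x',y')\in Q$,
$$\operatorname{exc}\big(C(t,x,y)\cap R\mathbb B,\ C(t',x',y')\big)\le L_C(|t-t'|+\|x-x'\|)+\kappa\|y-y'\|;$$

(ii) every value of $C$ that meets $R\mathbb B$ is asymptotically affine.

**Assumption 2** The mapping $F:G\rightrightarrows H$ has convex values. Its graph is sequentially closed in $G\times H$, with the norm topology on $G$ and the weak topology on $H$. It has a selection $f$, not necessarily measurable, with the following properties.

(i) $\|f(t,x,y)\|\le L_F(1+\|x\|+\|y\|)$ on $G$.

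(ii) There is $k_F\ge0$ such that
$$\limsup_n|\langle f(t_n,x_n,y_n),e_n\rangle|\le k_F\big([x_n-x]+[y_n-y]\big)$$
whenever $(t_n,x_n,y_n)\in G$, $t_n\to t$, $x_n\rightharpoonup x$, $y_n\rightharpoonup y$, the set $C(t,x,y)$ meets $R\mathbb B$, and $(e_n)\in\mathcal A(C(t,x,y))$ with $[e_n]\le1$.

*Remark 1* By Lemma 2.2(i), Assumption 2(ii) is automatic if the values of $C$ meeting $R\mathbb B$ are ball-compact. For an arbitrary $C$, it follows from the standard condition
$$\gamma\big(\{f(t,x,y):x\in A,\ y\in B\}\big)\le k'\big(\gamma(A)+\gamma(B)\big)\quad\text{for all bounded }A,B,\tag{2}$$
where $(t,x,y)$ ranges over the domain of $f$. Indeed, $\gamma(\{x_n\})\le2[x_n-x]$, and $\limsup_n|\langle z_n,e_n\rangle|\le\gamma(\{z_n\})$ if $(z_n)$ is bounded, $e_n\rightharpoonup0$ and $[e_n]\le1$. Condition (2) holds for the sum of a Lipschitz map and a map with relatively compact range. Some such condition is needed, since $C\equiv H$ is allowed and Peano's theorem fails in infinite dimension [15].

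**Theorem 3.1** (Existence) *Under Assumptions 1 and 2, problem $(\mathcal S)$ has a solution on $[0,T]$. It satisfies $\|u(t)\|+\|\dot u(t)\|\le R-1$ for all $t$, and $\|\ddot u(t)\|\le LR$ almost everywhere.*

*Proof* **Step 1: discretization.** Fix $n\ge1$, and put $h:=T/n$ and $t_i:=ih$.

**Algorithm.** Start from $x_0:=u_0$ and $y_{-1}=y_0:=v_0$. For $0\le i<n$, set
$$f_i:=f(t_i,x_i,y_i),\qquad x_{i+1}:=x_i+hy_i,\qquad y_{i+1}:=P_{C(t_{i+1},x_{i+1},y_i)}(y_i-hf_i).$$

We show by induction that the algorithm is well defined and that, with $m_i:=m(t_i)$,
$$y_i\in C(t_i,x_i,y_{i-1}),\qquad\|x_i\|+\|y_i\|\le m_i,\qquad\|y_i-y_{i-1}\|\le hL(1+m_i).\tag{3}$$
This is clear for $i=0$. Assume it up to $i$, and note that $(1+h+hL)m_i+hL\le m_{i+1}$. Then $(t_i,x_i,y_i)\in G$ and $\|x_{i+1}\|\le m_{i+1}$, so $y_{i+1}$ is defined. Since projections are nonexpansive,
$$\begin{aligned}\|y_{i+1}-y_i\|&\le d\big(y_i,C(t_{i+1},x_{i+1},y_i)\big)+h\|f_i\|\\&\le h(L_C+L_F)(1+m_i)+\kappa hL(1+m_i)=hL(1+m_i).\end{aligned}$$
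Hence $\|x_{i+1}\|+\|y_{i+1}\|\le(1+h+hL)m_i+hL\le m_{i+1}$, which proves (3).

Let $u_n$ and $v_n$ be the piecewise affine interpolants of $(x_i)$ and $(y_i)$. On $[t_i,t_{i+1}[$, the last interval being closed, put
$$\theta_n(t):=t_i,\quad\eta_n(t):=t_{i+1},\quad f_n(t):=f_i,\quad S_n(t):=C(t_{i+1},x_{i+1},y_i).$$
Let $\mathcal N$ be the countable set of all grid points. For $t\notin\mathcal N$ we have $\|\dot u_n(t)\|\le R$, $\|\dot v_n(t)\|\le LR$, $\|f_n(t)\|\le L_FR$ and
$$p_n(t):=-\dot v_n(t)-f_n(t)\in N_{S_n(t)}\big(v_n(\eta_n(t))\big).\tag{4}$$

Pass to a subsequence along which $\dot v_n$ and $f_n$ converge weakly in $L^2(0,T;H)$. Denote the limits by $\dot v$ and $\bar f$, where $v(0)=v_0$. Then $v_n(t)\rightharpoonup v(t)$ for every $t$. Since $\dot u_n=v_n\circ\theta_n$, we also have
$$u_n(t)\rightharpoonup u(t):=u_0+\int_0^tv(s)\,ds .$$
Moreover $\|u(t)\|+\|v(t)\|\le R-1$, and $v$ is $LR$-Lipschitz.

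**Step 2: the defect of compactness.** Define
$$a(t):=[u_n(t)-u(t)],\qquad b(t):=[v_n(t)-v(t)],\qquad\delta(t):=L_Ca(t)+\kappa b(t).$$
These functions are Lipschitz and vanish at $0$. By Fatou's lemma,
$$a(t)\le\int_0^tb(s)\,ds.\tag{5}$$
Put $D(t):=C(t,u(t),v(t))$ and $\Lambda:=L_C(1+R)+\kappa LR$. Assumption 1(i) gives
$$\operatorname{exc}(D(t)\cap R\mathbb B,D(s))\le\Lambda|t-s|\tag{6}$$
and
$$\limsup_n\ \max\big\{\operatorname{exc}(S_n(t)\cap R\mathbb B,D(t)),\ \operatorname{exc}(D(t)\cap R\mathbb B,S_n(t))\big\}\le\delta(t).\tag{7}$$
Since $v_n(\eta_n(t))\in S_n(t)$ and the distance to a convex set is weakly lower semicontinuous,
$$d(v(t),D(t))\le\limsup_n d(v_n(t),D(t))\le\delta(t).\tag{8}$$

Let $T^*\in\,]0,T]$ be the largest number such that $\delta\le\frac12$ on $[0,T^*]$. For $t\le T^*$, the set $D(t)$ meets $(R-\frac12)\mathbb B$ by (8), so it is asymptotically affine. Define the tangential part of the defect by
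$$\pi(t):=\sup\Big\{\limsup_n\langle e_n,v_n(t)\rangle:\ (e_n)\in\mathcal A(D(t)),\ [e_n]\le1\Big\}.$$
As $e_n\rightharpoonup0$, we may replace $v_n(t)$ here by $w_n:=v_n(t)-v(t)$. In particular $0\le\pi\le b$ and $\pi(0)=0$.

By (8) and Lemma 2.3, there is $(e_n)\in\mathcal A(D(t))$ with $[e_n]\le b(t)$ and $[w_n-e_n]\le\delta(t)$. From
$$\|w_n\|^2=\langle e_n,w_n\rangle+\langle w_n-e_n,w_n\rangle$$
we obtain $b^2\le b\pi+b\delta$. Hence
$$(1-\kappa)\,b(t)\le\pi(t)+L_Ca(t)\qquad\text{on }[0,T^*].\tag{9}$$

**Step 3: the tangential part.** Fix $s,t\in[0,T^*]$ and $(e_n)\in\mathcal A(D(t))$ with $[e_n]\le1$. For each $r$ between $s$ and $t$, (6) and Lemma 2.4(i) provide $(e_n^r)\in\mathcal A(D(r))$ with
$$[e^r_n]\le1,\qquad[e_n-e_n^r]\le4\Lambda|t-s| .$$
Taking $r=s$ gives
$$\limsup_n\langle e_n,v_n(s)\rangle\le\pi(s)+4\Lambda|t-s|\,b(s).\tag{10}$$
Since $b\le R$ by (1), it follows that $\pi(t)\le\pi(s)+(4\Lambda+L)R|t-s|$. As $s$ and $t$ are arbitrary, $\pi$ is Lipschitz.

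Now let $s<t$ and $r\in[s,t]\setminus\mathcal N$. By (4), (7) and Lemma 2.4(ii),
$$\limsup_n|\langle e_n^r,p_n(r)\rangle|\le8(L+L_F)R\,\delta(r).$$
Assumption 2(ii), applied to the points $(\theta_n(r),u_n(\theta_n(r)),v_n(\theta_n(r)))$, gives
$$\limsup_n|\langle e_n^r,f_n(r)\rangle|\le k_F\,(a(r)+b(r)).$$
Since $\dot v_n=-p_n-f_n$, there is a constant $c_1$, depending only on the data, such that
$$\limsup_n\langle e_n,\dot v_n(r)\rangle\le c_1(a(r)+b(r))+4\Lambda LR(t-s).$$
The auxiliary sequences $(e_n^r)$ do not appear in this inequality, so we may integrate it by Fatou's lemma. Adding (10) and taking the supremum over $(e_n)$ yields
$$\pi(t)-\pi(s)\le4\Lambda(t-s)b(s)+c_1\int_s^t(a+b)\,dr+4\Lambda LR(t-s)^2 .$$
Thus $\dot\pi\le(4\Lambda+c_1)(a+b)$ almost everywhere. With (5) and (9), this gives
$$a(t)+\pi(t)\le c_2\int_0^t(a+\pi)\,dr\qquad\text{on }[0,T^*]$$
for a constant $c_2$. Gronwall's lemma and (9) imply that $a=b=0$ on $[0,T^*]$. In particular $\delta(T^*)=0$, so $T^*=T$ by continuity. Therefore $u_n(t)\to u(t)$ and $v_n(t)\to v(t)$ in norm for every $t$.

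**Step 4: passage to the limit.** By (8), $v(t)\in D(t)$, so $(t,u(t),v(t))\in G$ for all $t$. Put $p:=-\dot v-\bar f$. By Mazur's lemma, some convex combinations of the tails of $(p_n,f_n)$ converge almost everywhere to $(p,\bar f)$. Fix $t\notin\mathcal N$ at which they converge. For every $z\in H$,
$$\langle p(t),z\rangle\le\limsup_n\langle p_n(t),z\rangle,\qquad\langle\bar f(t),z\rangle\le\limsup_n\langle f_n(t),z\rangle .$$
Every weak cluster point of the bounded sequence $(f_n(t))$ lies in the closed convex set $F(t,u(t),v(t))$. By separation, so does $\bar f(t)$.

Let $c\in D(t)\cap R\mathbb B$. By (7), there are $c_n\in S_n(t)$ with $c_n\to c$. Hence (4) gives
$$\langle p(t),c-v(t)\rangle\le\limsup_n\big\langle p_n(t),c_n-v_n(\eta_n(t))\big\rangle\le0 .$$
Since $\|v(t)\|<R$ and $D(t)$ is convex, $p(t)\in N_{D(t)}(v(t))$. Thus $u$ solves $(\mathcal S)$. □

*Remark 2* (i) *Relation to [3].* Put $\alpha:=\|u_0\|+\|v_0\|+(L_C+2L_F)T$ and $\beta:=L_C+2L_F+1$. The radius printed in [3] is $M_1=1+\alpha+e^{\beta T}$. The Gronwall lemma used there gives $M_1=1+\alpha e^{\beta T}$, and we read [3] with this value, which exceeds $R$.

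A correction is necessary. Take $H=\mathbb R$, $T=2$, $F=0$, $L_C=L_F=1$, $u_0=0$ and $v_0$ large. Let $C(t,x)=\{v_0\}$ if $|x|$ is at most the printed radius, and $C(t,x)=\{0\}$ otherwise. Then no solution exists.

The hypotheses of [3, Theorem 3.1] imply ours with $\kappa=0$. The Lipschitz condition there gives Assumption 1(i). By convexity, the compactness condition makes every value that meets $R\mathbb B$ ball-compact, which gives Assumptions 1(ii) and 2(ii). Upper semicontinuity and weak linear growth give the rest of Assumption 2.

Theorem 3.2 of [3] is covered too. Let $-C(t,\cdot)$ be monotone, $\|x\|\le R$, $y\in C(t,x)\cap R\mathbb B$ and $y'\in C(t,x)$. For $z\in H$, choose $y_s\in C(t,x+sz)$ with $y_s\to y$ as $s\downarrow0$. Then $\langle y_s-y',z\rangle\le0$ for all $z$, so $y=y'$. These values are therefore singletons.

(ii) *Local version.* Suppose that Assumptions 1 and 2 hold with $R$ replaced by some $R_0>1+\|u_0\|+\|v_0\|$. For small $T$ we have $R\le R_0$, so there is a local solution.

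(iii) *New cases.* Let $F$ be single-valued and Lipschitz. There is a local solution for the hyperplanes $C(t,x)=\{v:\langle\nu(t,x),v\rangle=0\}$, where $\nu$ is any Lipschitz unit vector field. There is a solution on $[0,T]$ for the obstacle sets $C(t,x)=\{v\in H^1(0,1):v\ge\Psi(t,x)\}$, where $\Psi$ is any Lipschitz map into $\mathcal C([0,1])$. If $C$ and $F$ do not depend on $x$, Theorem 3.1 is an existence result for the first-order state-dependent process satisfied by $\dot u$.

(iv) *Solutions need not be unique.* In $\mathbb R^2$, take $F\equiv(0,1)$ and
$$C(t,x)=\{(v,z):z\ge\max\{0,\,6x_1-2tv\}\}.$$
Both $u\equiv0$ and $u(t)=(t^3/3,0)$ solve $(\mathcal S)$ with $u_0=v_0=0$. In particular, the uniqueness statement [3, Theorem 3.3] does not hold for general state-dependent sets.

We turn to the necessity of Assumption 1(ii). Let $K$ be a closed convex cone in a Hilbert space $X$, let $X'$ be another Hilbert space, and put $H:=X\times X'$. We consider $C:[0,1]\times H\rightrightarrows H$, independent of the velocity, and $F:[0,1]\times H\times H\to H$ with the following properties.

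- **(P1)** Each value of $C$ is the intersection of $K\times X'$ with at most four closed half-spaces, whose interiors have a common point in $K\times X'$. Moreover $0\in C(0,0)$.
- **(P2)** On every ball, $C$ satisfies the inequality of Assumption 1(i) with $\kappa=0$ and some $L_C$.
- **(P3)** $F$ is bounded and continuous, and satisfies (2).

**Theorem 3.2** (Necessity) *The following statements are equivalent.*

(a) *$K$ is asymptotically affine.*

(b) *For all $X'$, $C$ and $F$ satisfying (P1)–(P3), problem $(\mathcal S)$ with $u_0=v_0=0$ has a solution on some interval $[0,T]$ with $T>0$.*

*Proof* That (a) implies (b) follows from Lemma 2.2, Theorem 3.1, Remark 1 and Remark 2(ii).

Assume that (a) fails. We build a system that runs in stages accumulating at $t=0$. Each stage reads a positive integer from the preceding stage and produces a larger one, which will be impossible.

Take $q,a_n,b_n$ from Lemma 2.5. Choose $M\ge1$ that bounds their norms and satisfies $\langle q,b_n\rangle\le M-1$ for all $n$.

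**Step 1: auxiliary maps.** For $\xi\in[0,1]^{\mathbb N}$ with at most two nonzero entries, put
$$\psi_\xi(v):=\max\Big\{0,\ \langle q,v\rangle-M,\ \max_{n:\,\xi_n>0}\big(\xi_n-M(1-\xi_n)-\langle a_n,v\rangle\big)\Big\}.$$
For $v\in K$ we have $-\langle a_n,v\rangle\le\langle q,v\rangle$. So including the indices with $\xi_n=0$ does not change the maximum on $K$. Hence, for $v\in K$,
$$|\psi_\xi(v)-\psi_{\xi'}(v)|\le(M+1)\|\xi-\xi'\|_\infty,\qquad0\le\psi_\xi(v)\le1+M\|v\|.\tag{11}$$
If $\xi$ is supported in $\{j,j+1\}$, the following property holds with $b=b_j$.

**(Ψ)** *$\psi_\xi$ is the maximum of $0$ and finitely many continuous affine functions. All of them are at most $-1$ at a point $b\in K\cap M\mathbb B$. They include $1-\langle a_n,\cdot\rangle$ whenever $\xi_n=1$.*

Define a continuous curve $\Gamma:[1,\infty[\,\to\ell^2$ by
$$\Gamma(r)_n:=\min\{1,(2-2|r-n|)^+\}.$$
The vector $\Gamma(r)$ is supported in two consecutive indices, and $\Gamma(r)_n=1$ when $|r-n|\le\frac12$. For $v\in X$, put
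$$\rho(v):=1+\sup_n\ n\min\{1,(2\langle a_n,v\rangle-1)^+\},\qquad\Phi(v):=\Gamma(\rho(v)).$$
On a ball of centre $v$ and radius $1/(4M)$, only the finitely many indices with $\langle a_n,v\rangle>\frac14$ contribute. So $\rho$ is continuous, and it is bounded on every such ball.

It follows that $\Phi(B)$ is relatively compact if $\gamma(B)<1/(4M)$. Since the range of $\Phi$ has diameter at most $2$, we obtain
$$\gamma(\Phi(B))\le8M\gamma(B)\qquad\text{for all bounded }B\subset X.\tag{12}$$
Also, by construction,
$$\langle a_n,v\rangle\ge1\quad\Longrightarrow\quad\Phi(v)_{n'}=1\ \text{ for some }n'>n.\tag{13}$$

Finally, for $\zeta\in\ell^2$, let $\zeta^*:=\inf_{i,j}\sup_{n\ne i,j}|\zeta_n|$ be the third largest of the numbers $|\zeta_n|$. Put
$$\Xi(\zeta)_n:=\min\{1,(|\zeta_n|-\zeta^*)^+\}.$$
Then $\Xi(\zeta)$ has at most two nonzero entries, $\Xi$ is $2$-Lipschitz for $\|\cdot\|_\infty$, and $\Xi\circ\Gamma=\Gamma$.

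**Step 2: the data.** For $k\ge1$, let
$$\tau_k:=3^{-k},\qquad\ell_k:=\tau_k^6,\qquad I_k:=[\tau_k,2\tau_k],\qquad J_k:=[2\tau_k,3\tau_k].$$
Fix a smooth function $\omega:\mathbb R\to[0,2]$, supported in $[0,1]$, with integral $1$. Let $W$ be the Hilbert sum of countably many copies of $\ell^2$, with elements $w=(w_k)_{k\ge1}$. Take $X':=\mathbb R\times W$.

For $t\in J_k$, set
$$\vartheta(t):=\tau_k^4\,\omega(t/\tau_k-2),\qquad\varphi(t,w,v):=\vartheta(t)\,\ell_k\,\psi_{\Xi(w_k/\tau_k^8)}(v/\ell_k).$$
Set $\varphi:=0$ at all other times. Define $g=(g_k)_{k\ge1}:[0,1]\times X\to W$ by
$$g_k(t,v):=\ell_k\,\omega'(t/\tau_k-1)\,\Phi(v/\ell_{k+1}).$$
Write $w$ for the $W$-component of the position $x$. Write $v$ and $z$ for the $X$- and $\mathbb R$-components of the velocity $y$. We put
$$C(t,x):=\{(v,z)\in K\times\mathbb R:\ z\ge\varphi(t,w,v)\}\times W,\qquad F(t,x,y):=(0,1,-g(t,v)).$$

Property (P1) holds, since all the inequalities are strict for large $z$.

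Let $v\in K$. By (11), $\varphi$ is Lipschitz in $w$ with constant $4(M+1)$. On each $J_k$ it is Lipschitz in $t$ with constant $\|\omega'\|_\infty(1+M\|v\|)$. It vanishes outside the interiors of these intervals, so the same constant works on $[0,1]$. Moving the coordinate $z$ now gives (P2).

The map $g$ is bounded and continuous, and at each time at most one $g_k$ is nonzero. By (12),
$$\gamma\big(g_k([0,1]\times B)\big)\le8\cdot3^6M\|\omega'\|_\infty\,\gamma(B)\qquad\text{for every }k.$$
Since $\sup\|g_k\|\to0$, the same bound holds for $g$. This proves (P3).

**Step 3: dynamics of one stage.** Suppose that $u$ is a solution on $[0,T]$, and consider indices $k$ with $3\tau_k\le T$. Let $p(t):=(v(t),z(t))$ and
$$E(t):=\{(v,z)\in K\times\mathbb R:z\ge\varphi(t,w(t),v)\}.$$
Then $\ddot w=g(t,v)$ and, for almost every $t$, we have $p(t)\in E(t)$ and
$$\langle\dot p,p-p^*\rangle\le-z\le0\qquad\text{for all }p^*=(v^*,0)\in E(t).\tag{14}$$

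On $I_k$ we have $E(t)=K\times\mathbb R_+$. By (14), $\|p\|$ is nonincreasing there. Moreover $-\dot v\in N_K(v)$, so $\|v-v(\tau_k)\|$ is nonincreasing and $v$ is constant on $I_k$. Put
$$\xi^k:=\Phi\big(v(\tau_k)/\ell_{k+1}\big).$$
Integrating $\ddot w_k=g_k(t,v)$ twice gives $w_k(t)=\tau_k^8\,\xi^k$ for $t\ge2\tau_k$. Hence, on $J_k$,
$$\varphi(t,w(t),\cdot)=\vartheta(t)\,\ell_k\,\psi_{\xi^k}(\cdot/\ell_k).$$
From here on we use only property (Ψ) of $\psi_{\xi^k}$. The closed convex set
$$Z_k:=\{(v,0):v\in K,\ \psi_{\xi^k}(v/\ell_k)=0\}$$
contains $(\ell_kb,0)$ and lies in $E(t)$ for all $t\in J_k$. Taking $p^*=(\ell_kb,0)$ in (14) gives $\|p(t)\|\le\|p(2\tau_k)\|+2M\ell_k$ on $J_k$. Since $p(0)=0$, summation over the earlier stages gives
$$\|p(t)\|\le2M\sum_{i\ge k}\ell_i\le3M\ell_k\qquad\text{for }t\le3\tau_k.\tag{15}$$

For $t\in J_k$, put $\Delta(t):=d(p(t),Z_k)$ and $\mu(t):=\psi_{\xi^k}(v(t)/\ell_k)$. By (Ψ), the point $\big((v+\mu\ell_kb)/(1+\mu),\,0\big)$ belongs to $Z_k$. Together with (15), this gives $\Delta\le z+4M\ell_k\mu$. Since $z\ge\vartheta\ell_k\mu$ and $\vartheta\le1$, we get $\vartheta\Delta\le5Mz$. Taking $p^*=P_{Z_k}p(t)$ in (14) yields
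$$\tfrac12\tfrac{d}{dt}\Delta^2\le-\frac{\vartheta\Delta}{5M}\qquad\text{a.e. on }J_k.$$
If $\Delta(3\tau_k)>0$, then $\Delta>0$ throughout $J_k$ and $\dot\Delta\le-\vartheta/(5M)$. In that case
$$\frac{\tau_k^5}{5M}=\frac1{5M}\int_{J_k}\vartheta\,dt\le\Delta(2\tau_k)\le4M\tau_k^6,$$
which is false for large $k$. Thus $p(\tau_{k-1})=p(3\tau_k)\in Z_k$ for all large $k$.

**Step 4: contradiction.** Let $n_k\ge1$ be the largest index $n$ with $\xi^k_n=1$. For large $k$, Step 3 and (Ψ) give
$$\langle a_{n_k},v(\tau_{k-1})/\ell_k\rangle\ge1 .$$
Since $\xi^{k-1}=\Phi(v(\tau_{k-1})/\ell_k)$, (13) shows that $n_{k-1}>n_k$. We obtain an infinite strictly decreasing sequence of positive integers, which is impossible. So (b) fails. □

Call a class of nonempty closed convex subsets of Hilbert spaces *stable* if it is closed under three operations: taking the product with a Hilbert space, passing from $S$ to $\widehat S$, and intersecting with a closed half-space whose interior meets the set.

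**Corollary 3.1** *The asymptotically affine sets form the largest stable class $\mathcal K$ for which Theorem 3.1 holds when Assumption 1(ii) is replaced by the requirement that the values of $C$ belong to $\mathcal K$.*

*Proof* This class is stable by Lemma 2.2. Suppose that a stable class $\mathcal K$ contains a set $S$ that is not asymptotically affine. Then $K:=\widehat S$ is not asymptotically affine either, and Theorem 3.2 gives a problem with no local solution whose moving set takes its values in $\mathcal K$. By Remark 1 and Remark 2(ii), all the other assumptions of Theorem 3.1 hold for small $T$. □

The last theorem concerns nonconvex sets, with $N$ the proximal normal cone. A closed set $S$ is *$r$-prox-regular* if $\langle\nu,y'-y\rangle\le\|\nu\|\,\|y'-y\|^2/(2r)$ for all $y,y'\in S$ and $\nu\in N_S(y)$. The product of a closed subset of $\mathbb R^3$ with a Hilbert space satisfies the condition of Definition 2.1, apart from convexity.

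**Theorem 3.3** (Prox-regular sets) *There are a separable Hilbert space $H$, a number $r>0$, a map $F$ satisfying (P3), and a mapping $C:[0,1]\times H\rightrightarrows H$ with $0\in C(0,0)$ such that:*

1. *$C$ is Lipschitz for the Hausdorff distance;*
2. *each value of $C$ is $r$-prox-regular and is, up to a permutation of coordinates, the product of a closed subset of $\mathbb R^3$ with a Hilbert space;*
3. *problem $(\mathcal S)$ with $u_0=v_0=0$ has no solution on any interval $[0,T]$ with $T>0$.*

*Proof* We modify the preceding construction. Take $X=K=\ell^2$, let $(a_n)$ be the canonical basis, and put $b_n:=2(a_n+a_{n+1})$ and $M:=3$. Define $F$ as before.

Choose a smooth nondecreasing function $\sigma$ with $\sigma(s)=s$ for $s\ge-\frac12$ and $\sigma(s)=-1$ for $s\le-2$. For $t\in J_k$ and $\xi:=\Xi(w_k/\tau_k^8)$, redefine
$$\varphi(t,w,v):=\vartheta(t)\max\Big\{0,\ \max_{n:\,\xi_n>0}\big(\ell_k\xi_n-\tau_k^4(1-\xi_n)-\tau_k^4\sigma(v_n/\tau_k^4)\big)\Big\}.$$
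Terms with $\xi_n=0$ would be nonpositive, and the maximum is at most $1$. Hence $\varphi$ is $8$-Lipschitz in $w$ and $\|\omega'\|_\infty$-Lipschitz in $t$, uniformly in $v$. This proves the first assertion.

The function $\varphi(t,w,\cdot)$ is Lipschitz and depends on at most two coordinates. Since $\vartheta\le2\tau_k^4$ on $J_k$, it becomes convex when $\|\sigma''\|_\infty\|v\|^2$ is added. Its epigraph is therefore $r$-prox-regular with $r=1/(2\|\sigma''\|_\infty)$. This proves the second assertion.

Suppose that a solution exists. Since $\varphi$ is nonincreasing in each $v_n$, every proximal normal has nonpositive $v_n$-components. Thus $\dot v_n\ge0$, and so $v_n(t)\ge0$ for all $n$ and $t$. Near such a point, $\sigma$ acts as the identity. For $t\in J_k$, the moving set therefore coincides locally with the convex set of the preceding proof built from
$$\psi_\xi(v):=\max\Big\{0,\ \max_{n:\,\xi_n>0}\big(\xi_n-\tau_k^{-2}(1-\xi_n)-v_n\big)\Big\}.$$
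The two sets have the same normal cone at that point. This function has property (Ψ) with $b=b_j$ when $\xi$ is supported in $\{j,j+1\}$. Steps 3 and 4 of the proof of Theorem 3.2 now apply unchanged and give a contradiction. □

## 4 Conclusions

For convex moving sets with a Lipschitz variation, and perturbations satisfying Assumption 2, existence for the second-order state-dependent sweeping process does not require compactness of the moving set. It is enough that each value be asymptotically affine. This covers affine, polyhedral and certain obstacle constraints in infinite dimension. No larger stable class of convex sets has the same property, and the result does not extend to uniformly prox-regular sets. We have not treated moving sets that are only of bounded variation in time. We also do not know whether the characterization in Theorem 3.2 persists when only Lipschitz perturbations are allowed.
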